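# A Short Derivation of the Neural Tangent Kernel for Axis-Aligned Tree Ensembles

Claude

*Autonomous unpublished manuscript*

## Abstract

The *Neural Tangent Kernel* (NTK) of infinitely many *axis-aligned soft trees* has a closed form, due to Kanoh & Sugiyama (2024). Their proof imports a reduction from trees to rule sets, computes several kinds of gradient terms separately, and quotes two Gaussian integrals. We give a self-contained proof that replaces these steps with two observations. First, once each factor of a tree is linearized in a random direction, the NTK is one coefficient of the covariance of the tree, and this covariance factorizes by independence. Second, the two Gaussian integrals are the distribution function and the density, at the origin, of a single Gaussian vector in the plane. The proof covers every tree architecture, general decision functions, biases, and both forms of the axis-aligned constraint. It also applies to oblique and oblivious trees.

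## 1. Introduction

*Tree ensembles* are standard tools for prediction on tabular data, and their weak learners usually test one feature at a time. A *soft tree* replaces each test with a gradual transition, so that the model can be trained by gradient descent (Kontschieder et al., 2015). Large ensembles of such trees can therefore be studied through the *Neural Tangent Kernel* (NTK) (Jacot et al., 2018).

The limiting NTK has been determined in three stages. Kanoh & Sugiyama (2022) treated perfect binary trees with oblique splits by induction, using the error function integrals of Williams (1996) and Lee et al. (2019). Kanoh & Sugiyama (2023) reached arbitrary architectures by reducing a tree to rule sets, one for each leaf. Kanoh & Sugiyama (2024, Theorem 3.1) obtained the axis-aligned kernel. Their proof, the only one we know of, carries over the rule set reduction and the integrals from the two earlier papers. It then evaluates the rule set kernel separately for internal nodes and leaves, and restores the bias at the end.

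Most of this work arises because gradients of products are awkward to handle. Expectations of independent products, in contrast, simply multiply. In this paper, we take the expectation first and extract the derivative afterwards. We make three contributions:

- **The kernel formula from one covariance.** We obtain the NTK as a coefficient of an explicit polynomial, Equation (8). No rule set model or induction is needed, and we never expand the gradient of a tree.

- **Both closed forms from one Gaussian vector.** For the scaled error function, one formula is the angle of a wedge, and the other is the normalizing constant of a Gaussian density.

- **Oblique and oblivious trees by the same proof.** The argument also gives the oblique kernel and the reduction to oblivious trees (Section 4), each of which previously had its own calculation.

The individual tools are known. The use of independent leaf values and a symmetric decision function is due to Kanoh & Sugiyama (2022; 2023). Linearizing factor by factor is the idea behind forward-mode differentiation (Wengert, 1964), and averaging over a random direction is familiar from trace estimation (Hutchinson, 1989). He et al. (2020) and Wilson et al. (2025) use random perturbations of linearized networks to produce NTK covariances. Pearce et al. (2019) build networks whose covariance kernels add and multiply, and Simon et al. (2022) express the NTK of a shallow network through a derivative of its covariance kernel. The wedge probability is the formula of Sheppard (1899), and the auxiliary noise that leads to it is standard in probit models (Albert & Chib, 1993). Our contribution is the short proof that results from combining these tools.

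## 2. Preliminaries

We recall the model of Kanoh & Sugiyama (2024) and its kernel.

### 2.1. Soft Tree Ensembles

Fix a finite binary tree with leaves $\ell=1,\dots,\mathcal L$, and let $a_\ell$ be the set of internal nodes on the path from the root to $\ell$. Node $n$ has weights $\boldsymbol w_n\in\mathbb R^F$ and a bias $b_n$. It sends the fraction $\sigma(\boldsymbol w_n^\top\boldsymbol x_i+\beta b_n)$ of an input $\boldsymbol x_i\in\mathbb R^F$ to the left and the remainder to the right. Here $\beta>0$ is fixed, and the decision function $\sigma:\mathbb R\to[0,1]$ satisfies $1-\sigma(c)=\sigma(-c)$. The main example is the scaled error function $\sigma(c)=\frac12\operatorname{erf}(\alpha c)+\frac12$ with $\alpha>0$.

Put $\epsilon_{\ell,n}=1$ if the path to $\ell$ turns left at $n$, and $\epsilon_{\ell,n}=-1$ if it turns right. With leaf values $\pi_\ell$, the output of the tree is

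$$f_1(\boldsymbol x_i)=\sum_{\ell=1}^{\mathcal L}\pi_\ell\prod_{n\in a_\ell}\sigma\big(\epsilon_{\ell,n}(\boldsymbol w_n^\top\boldsymbol x_i+\beta b_n)\big).\tag{1}$$

The ensemble is $f=M^{-1/2}\sum_{m=1}^M f_m$, where the $f_m$ have the same architecture and separate, independently initialized parameters. In an *oblique* tree, all parameters start as independent standard Gaussians.

### 2.2. Neural Tangent Kernels

Let $\nabla$ denote the gradient with respect to the trainable parameters, evaluated at initialization. Since different trees share no parameters, the NTK is

$$\widehat\Theta_0(\boldsymbol x_i,\boldsymbol x_j):=\langle\nabla f(\boldsymbol x_i),\nabla f(\boldsymbol x_j)\rangle=\frac1M\sum_{m=1}^M\langle\nabla f_m(\boldsymbol x_i),\nabla f_m(\boldsymbol x_j)\rangle.\tag{2}$$

Throughout, the derivative $\dot\sigma$ at each initial argument of $\sigma$ is assumed to exist almost surely and to be square integrable. This is needed for the kernels below to be defined at $i=j$. It holds for every Lipschitz $\sigma$, including the scaled error function and two-class sparsemax and entmax, because these arguments have densities when $\beta>0$.

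We state the earlier result for oblique trees for comparison. We do not use it, and we recover it in Section 4.1.

**Theorem 2.1** (Kanoh & Sugiyama (2023))**.** *For oblique trees with $\mathcal Q(d)$ leaves at depth $d$, the NTK converges in probability, as $M\to\infty$, to*

$$\sum_d\mathcal Q(d)\big(d\,\Sigma\,\dot{\mathcal T}\,\mathcal T^{d-1}+\mathcal T^d\big),\tag{3}$$

*where $\Sigma=\boldsymbol x_i^\top\boldsymbol x_j+\beta^2$, $\mathcal T=\mathbb E[\sigma(z_i)\sigma(z_j)]$, $\dot{\mathcal T}=\mathbb E[\dot\sigma(z_i)\dot\sigma(z_j)]$, and $z_i=\boldsymbol u^\top\boldsymbol x_i+\beta v$ for a standard Gaussian vector $(\boldsymbol u,v)$.*

## 3. The NTK of Axis-Aligned Trees as a Covariance

We describe the axis-aligned constraint (Section 3.1) and then state the theorem (Section 3.2). The complete proof is in Appendix A.

### 3.1. Setup for Axis-Aligned Splits

The architecture now assigns a feature $k_n$ to each node $n$. The parameters $w_{n,k_n}$, $b_n$ and $\pi_\ell$ start as independent standard Gaussians, and all other weights start at zero. These zero weights are frozen under AAA ("always axis-aligned") and trainable under AAI ("axis-aligned at initialization").

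In both cases $\boldsymbol w_n^\top\boldsymbol x_i+\beta b_n=\boldsymbol\theta_n^\top\tilde{\boldsymbol x}_{i,n}$, where $\boldsymbol\theta_n$ collects the trainable parameters of the node:

$$\begin{aligned}\text{AAA:}\quad&\boldsymbol\theta_n=(w_{n,k_n},b_n),&&\tilde{\boldsymbol x}_{i,n}=(x_{i,k_n},\beta),\\ \text{AAI:}\quad&\boldsymbol\theta_n=(\boldsymbol w_n,b_n),&&\tilde{\boldsymbol x}_{i,n}=(\boldsymbol x_i,\beta).\end{aligned}\tag{4}$$

### 3.2. The Limiting Kernel

Fix inputs $\boldsymbol x_i,\boldsymbol x_j$, and let $u,v$ be independent standard Gaussians. For each feature $s$, put $z_{i,s}=ux_{i,s}+\beta v$, $A_{ij,s}=x_{i,s}x_{j,s}+\beta^2$, and

$$\mathcal T_s=\mathbb E[\sigma(z_{i,s})\sigma(z_{j,s})],\qquad\dot{\mathcal T}_s=\mathbb E[\dot\sigma(z_{i,s})\dot\sigma(z_{j,s})].$$

Let $\Sigma_s=A_{ij,s}$ under AAA and $\Sigma_s=\boldsymbol x_i^\top\boldsymbol x_j+\beta^2$ under AAI. In either case, $\Sigma_{k_n}=\tilde{\boldsymbol x}_{i,n}^\top\tilde{\boldsymbol x}_{j,n}$.

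**Theorem 3.1** (Kanoh & Sugiyama (2024))**.** *For every architecture, under AAA or AAI, the NTK $\widehat\Theta_0(\boldsymbol x_i,\boldsymbol x_j)$ converges almost surely, and hence in probability, as $M\to\infty$ to*

$$\Theta^{\mathrm{AxisAligned}}(\boldsymbol x_i,\boldsymbol x_j)=\sum_{\ell=1}^{\mathcal L}\Bigg(\sum_{n\in a_\ell}\Sigma_{k_n}\dot{\mathcal T}_{k_n}\prod_{n'\in a_\ell\setminus\{n\}}\mathcal T_{k_{n'}}+\prod_{n\in a_\ell}\mathcal T_{k_n}\Bigg).\tag{5}$$

*For the scaled error function,*

$$\mathcal T_s=\frac1{2\pi}\arcsin\left(\frac{\alpha^2A_{ij,s}}{\sqrt{(\alpha^2A_{ii,s}+\frac12)(\alpha^2A_{jj,s}+\frac12)}}\right)+\frac14,\tag{6}$$

$$\dot{\mathcal T}_s=\frac{\alpha^2}{\pi}\frac1{\sqrt{(1+2\alpha^2A_{ii,s})(1+2\alpha^2A_{jj,s})-4\alpha^4A_{ij,s}^2}}.\tag{7}$$

The original statement asserts convergence in probability and indexes Equation (5) by the features $h(a_\ell)$ used on a path. A feature used at several nodes of a path must be counted once per node, as it is in the original proof. Indexing by nodes makes this explicit.

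The starting point of our proof is that Equation (5) is the coefficient of $\lambda\rho$ in

$$G(\lambda,\rho)=(1+\lambda\rho)\sum_{\ell=1}^{\mathcal L}\prod_{n\in a_\ell}\big(\mathcal T_{k_n}+\lambda\rho\,\Sigma_{k_n}\dot{\mathcal T}_{k_n}\big).\tag{8}$$

This polynomial has the same shape as the tree in Equation (1), with one factor for the leaf and one for each node on its path. We show that it is the covariance of the tree with linearized factors.

## 4. Insights Derived from the Proof

The computation of $G$ uses only three properties of the initialization:

1. The leaf values are independent standard Gaussians, independent of the node parameters.
2. The nodes on any one path have separate, independent parameter vectors.
3. Each $\boldsymbol\theta_n$ has the same law as $-\boldsymbol\theta_n$.

### 4.1. Oblique Trees

Oblique trees have these properties, and every node contributes the same factor $\mathcal T+\lambda\rho\,\Sigma\dot{\mathcal T}$. Thus $G=(1+\lambda\rho)\sum_d\mathcal Q(d)(\mathcal T+\lambda\rho\,\Sigma\dot{\mathcal T})^d$. Its coefficient of $\lambda\rho$ is Equation (3), which proves Theorem 2.1.

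### 4.2. Oblivious Trees

An *oblivious tree* is a perfect binary tree in which all nodes at the same depth share their feature and parameters. A path visits each depth only once, so the three properties still hold. This gives Proposition 4.1 of Kanoh & Sugiyama (2024) without a second gradient calculation.

**Proposition 4.1.** *Consider an axis-aligned architecture of depth $D$. For each leaf $\ell$, take $2^{D-|a_\ell|}$ independent ensembles of oblivious trees of depth $|a_\ell|$ whose levels use the features along $a_\ell$. The sum of all these ensembles has limiting NTK $2^D\,\Theta^{\mathrm{AxisAligned}}$.*

The proof is in Appendix B.

## 5. Conclusion

We have derived the limiting NTK of axis-aligned soft tree ensembles from one covariance and one planar Gaussian vector. The law of large numbers is the only limit theorem required. Like the original theorem, the result concerns the kernel at initialization. The same argument covers oblique splits and parameter sharing between nodes on different paths.

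## A. Proof of Theorem 3.1

**Theorem 3.1** (restated)**.** *The NTK converges almost surely to the coefficient of $\lambda\rho$ in Equation (8). For the scaled error function, Equations (6) and (7) hold.*

*Proof.* **The kernel formula.** Let $\boldsymbol\xi$ be a standard Gaussian vector, independent of the initialization, with one coordinate for each trainable parameter of $f_1$. Write $\partial g=\langle\nabla g,\boldsymbol\xi\rangle$. For functions $g,g'$ of the parameters, averaging over $\boldsymbol\xi$ gives

$$\mathbb E_{\boldsymbol\xi}\big[(g+\lambda\,\partial g)(g'+\rho\,\partial g')\big]=gg'+\lambda\rho\,\langle\nabla g,\nabla g'\rangle.\tag{A.1}$$

Replace every factor $g$ in Equation (1), including $\pi_\ell$, by $g+\lambda\,\partial g$, and call the resulting polynomial $P_i(\lambda)$. Its coefficients are finite sums of products of independent square-integrable variables, so they are square integrable. By the product rule, its coefficient of $\lambda$ is $\partial f_1(\boldsymbol x_i)$. Hence the coefficient of $\lambda\rho$ in $\mathbb E[P_i(\lambda)P_j(\rho)]$ is

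$$\mathbb E\big[\partial f_1(\boldsymbol x_i)\,\partial f_1(\boldsymbol x_j)\big]=\mathbb E\langle\nabla f_1(\boldsymbol x_i),\nabla f_1(\boldsymbol x_j)\rangle,\tag{A.2}$$

with both integrands integrable. By Equation (2) and the strong law of large numbers, this is the almost sure limit of the NTK. It therefore suffices to show that $\mathbb E[P_i(\lambda)P_j(\rho)]=G(\lambda,\rho)$.

Expand $P_i(\lambda)P_j(\rho)$ over pairs of leaves $(\ell,\ell')$. If $\ell\ne\ell'$, the factor $\pi_\ell+\lambda\,\partial\pi_\ell$ is centered and independent of the rest of the term, so the term has mean zero. If $\ell=\ell'$, the leaf and the nodes of $a_\ell$ involve disjoint parameters and disjoint coordinates of $\boldsymbol\xi$. The mean is then the product of their individual contributions, which Equation (A.1) evaluates:

- The leaf contributes $\mathbb E[\pi_\ell^2]+\lambda\rho=1+\lambda\rho$.
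- At node $n$, with $\epsilon=\epsilon_{\ell,n}$, the factor $\sigma(\epsilon\boldsymbol\theta_n^\top\tilde{\boldsymbol x}_{i,n})$ has gradient $\epsilon\,\dot\sigma(\epsilon\boldsymbol\theta_n^\top\tilde{\boldsymbol x}_{i,n})\,\tilde{\boldsymbol x}_{i,n}$ in $\boldsymbol\theta_n$. Since $\epsilon^2=1$ and $\epsilon\boldsymbol\theta_n$ has the law of $\boldsymbol\theta_n$, the node contributes $\mathcal T_{k_n}+\lambda\rho\,\Sigma_{k_n}\dot{\mathcal T}_{k_n}$.

Multiplying these contributions and summing over $\ell$ gives Equation (8).

**The closed forms.** Fix a feature and omit its index $s$. The scaled error function is the distribution function of $N(0,\frac1{2\alpha^2})$. Draw $e,e'$ from this law, independently of each other and of $(u,v)$, and put $Y=(e-z_i,\ e'-z_j)$.

Given $(u,v)$, the vector $Y$ has distribution function $\sigma(y_1+z_i)\sigma(y_2+z_j)$ and bounded continuous density $\dot\sigma(y_1+z_i)\dot\sigma(y_2+z_j)$. Averaging over $(u,v)$ shows that $\mathcal T=\mathbb P(Y_1\le0,\,Y_2\le0)$ and that $\dot{\mathcal T}$ is the value at the origin of the continuous density of $Y$.

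The vector $Y$ is a centered Gaussian with covariance

$$C=\begin{pmatrix}A_{ii}+\frac1{2\alpha^2}&A_{ij}\\ A_{ij}&A_{jj}+\frac1{2\alpha^2}\end{pmatrix}.\tag{A.3}$$

Its density at the origin is $1/(2\pi\sqrt{\det C})$, which is Equation (7).

Finally, write $Y=(\boldsymbol p^\top Z,\boldsymbol q^\top Z)$ with $Z$ a standard Gaussian in the plane. The angle between $\boldsymbol p$ and $\boldsymbol q$ has cosine $r=C_{12}/\sqrt{C_{11}C_{22}}$. The event $\{Y_1\le0,\,Y_2\le0\}$ says that $Z$ lies in a wedge of angle $\pi-\arccos r=\frac\pi2+\arcsin r$. By rotational invariance, its probability is $\frac14+\frac1{2\pi}\arcsin r$, which is Equation (6). $\square$

## B. Proof of Proposition 4.1

*Proof.* Let $G_\ell$ be the term of Equation (8) belonging to leaf $\ell$, including the factor $1+\lambda\rho$. Appendix A applies to oblivious trees, because it uses independence between nodes only along a single path. The oblivious tree built from $a_\ell$ has $2^{|a_\ell|}$ paths, all with the features of $a_\ell$, so its polynomial is $2^{|a_\ell|}G_\ell$.

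Models with disjoint parameters have gradients in disjoint coordinates, so their NTKs add. The limiting NTK of the sum is therefore the coefficient of $\lambda\rho$ in

$$\sum_{\ell=1}^{\mathcal L}2^{D-|a_\ell|}\,2^{|a_\ell|}\,G_\ell=2^DG,$$

which is $2^D\,\Theta^{\mathrm{AxisAligned}}$. $\square$
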